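# SHARP LEBESGUE NORMS FOR UNIFORM LOCAL CONVERGENCE OF THE SQP-METHOD IN VELOCITY TRACKING FOR THE TWO-DIMENSIONAL NAVIER-STOKES SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quadratic programming (SQP) method with exactly solved subproblems is considered for box constrained velocity tracking on a smooth bounded planar domain, near a local solution with coercive reduced Hessian. We determine the norms $L^s(0,T;L^r)$ in which a good guess for the state, together with a good guess for the adjoint, guarantees uniform quadratic convergence in the usual state space. They are exactly those with $1/s+1/r\le 1/2$ and $s,r>2$. In $L^2(Q)$, the norm of the tracking term, the failure is complete: arbitrarily small smooth errors can place the second iterate near any prescribed state and adjoint. If there is a second local solution with coercive reduced Hessian, the method can therefore be sent to it through strongly convex subproblems. An example with a control operator of rank one shows that this occurs.

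**Key words.** Box constraints, convex integration, domain of convergence, Navier-Stokes, optimal control, sequential quadratic programming.

**AMS subject classifications.** 90C55, 49M15, 35Q30.

## 1. Introduction

In this paper we ask in which sense the initial guess of the SQP-method has to be close to the solution of a flow control problem. We consider

$$
\begin{aligned}
&\text{minimize}\quad J(y,u)=\tfrac12|y-z|_U^2+\tfrac\alpha2|u|_U^2\quad\text{subject to }u\in U_{\rm ad}\text{ and}\\
&y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\mathsf p=Bu,\quad \operatorname{div}y=0\quad\text{in }Q=(0,T)\times\Omega,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0 .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a smooth bounded domain, $\alpha,\nu>0$, $U=L^2(Q)^2$, $z\in U$, $B\in\mathcal L(U)$, and $U_{\rm ad}=\{u\in U:a\le u\le b\}$ with $a<b$ in $U$. The initial velocity is solenoidal and has finite energy.

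Hintermüller and Hinze [11] prove locally quadratic convergence of the SQP-method for a class of cost functionals containing $J$. They take $B=I$ and remark that other control operators can be admitted. State, control and adjoint are independent variables, and the guess for the state must be close to the optimal state in $W=\{y\in L^2(V):y_t\in L^2(V^*)\}$. The unconstrained case is treated in [12], and an analysis in stronger norms is given in [16]. Methods which iterate on the control alone are studied in [15] and by Casas and Mateos [2]. The latter authors need only an $L^2$-neighborhood of the optimal control, but they solve the nonlinear state equation in every step. One may hope that an $L^2$-neighborhood suffices also when the state is an independent variable.

We show that it does not, and we identify the mixed Lebesgue norms that can replace the norm of $W$. The following three statements hold for every instance of (1.1), at every local solution with coercive reduced Hessian, with exactly solved subproblems.

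First, suppose that

$$\frac1s+\frac1r\le\frac12,\qquad s>2,\quad r>2. \tag{1.2}$$

Then closeness of the state in $L^s(0,T;L^r)$ and of the adjoint in $L^2(V)$ gives quadratic convergence in $W$, uniformly in the guess (Theorem 4.1).

Second, for all other exponents, including the scale invariant pairs $(\infty,2)$ and $(2,\infty)$, the $n$-th iterate is unbounded on every ball of guesses, for every $n$. This is so even if control and adjoint are guessed exactly (Theorem 6.1).

Third, closeness in $L^2(0,T;L^r)$ with $r<\infty$, in $L^s(0,T;L^\infty)$ with $s<2$, or in $L^\infty(0,T;L^r)$ with $r<2$ says nothing about the later iterates. They can be placed in any prescribed open subset of the state-adjoint space (Theorem 5.1). Here the control is guessed exactly and the adjoint is close in the norm of [11], so only the norm for the state is weakened.

To our knowledge, lower bounds of this kind for Newton-type methods have not been given before. The tools have earlier sources. Theorem 4.1 rests on the classical bilinear estimates of [9, 10]. The realization of a stress by plane waves comes from convex integration [6, 8]. Viscously decaying waves which excite low frequencies appear in [1], and chains of such waves are used in [3, 7, 13]. The three families of spaces in Theorem 5.1 are those in which nonunique solutions of the periodic Navier-Stokes equations are constructed in [3], [4] and [5], respectively.

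Those papers build one solution which contains all frequency levels. In our setting the state equation is well posed, and each SQP-step removes one level and creates the next. This requires estimates for the constrained subproblems which are uniform along sequences that are unbounded in $W$. It also requires a second chain of waves, running backward in time, which steers the adjoint.

Section 2 collects linear estimates, and section 3 treats the quadratic subproblem. The convergence theorem is proved in section 4. Section 5 contains the main construction, and section 6 shows that (1.2) is sharp. In section 7 we give a problem with two local solutions.

## 2. Preliminaries

Let $H$ and $V$ be the usual solenoidal spaces [14], so that $y_0\in H$. We set $W_0=\{v\in W:v(0)=0\}$ and $P=L^2(V)$. By $\mathcal D$ we denote the solenoidal fields in $C_c^\infty(Q)^2$, and we write $L^sL^r$ for $L^s(0,T;L^r(\Omega))$.

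For $0\le\theta<\frac12$ let $X_\theta$ consist of the solenoidal fields with zero normal trace in $L^sL^r$, where $1/r=\theta$ and $1/s=\frac12-\theta$. Thus $X_0\subset L^2L^\infty$, and $X:=X_{1/4}\subset L^4(Q)^2$. The set $\mathcal D$ is dense in $X$ and in $P$. The space $W$ embeds into $C([0,T];H)$ and, for $\theta>0$, into $X_\theta$. It embeds compactly into $U$, so the natural map $U\to W_0^*$ is compact.

We put $N(y)=\operatorname{div}(y\otimes y)$, $A(y)v=v_t-\nu\Delta v+N'(y)v$ and

$$\langle M(p)w,v\rangle=\langle N'(w)v,p\rangle=-\int_Q(\nabla p+\nabla p^\top):(w\otimes v).$$

Then $A(y)^*p=A(0)^*p+M(p)y$. Hölder's inequality gives

$$|w\otimes v|_{L^2(Q)}\le C|w|_{X_\theta}|v|_W,\qquad |M(p)w|_{W_0^*}\le C|p|_P|w|_{X_\theta}. \tag{2.1}$$

The Stokes solution operator $S=A(0)^{-1}:L^2(V^*)\to W_0$ and its adjoint $S^*:W_0^*\to P$ are isomorphisms.

Let $E(t)$ be the Helmholtz projection followed by the Stokes semigroup, with $E(t)=0$ for $t<0$. It annihilates gradients. Set $E_\tau^+h=E(\cdot-\tau)h$ and $E_\tau^-h=E(\tau-\cdot)h$. For $f\in L^1L^2$ we have

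$$Sf=\int_0^TE_\tau^+f(\tau)\,d\tau,\qquad S^*f=\int_0^TE_\tau^-f(\tau)\,d\tau. \tag{2.2}$$

We use the following standard bounds, valid for $1<r_0\le r<\infty$ and $0<t\le T$; see [10]:

$$|E(t)h|_{L^r}\le Ct^{\frac1r-\frac1{r_0}}|h|_{L^{r_0}},\qquad |E(t)\operatorname{div}F|_{L^r}\le Ct^{\frac1r-\frac1{r_0}-\frac12}|F|_{L^{r_0}}. \tag{2.3}$$

The Hardy-Littlewood-Sobolev inequality in time then yields, for $0<\sigma<\frac12$,

$$|S\operatorname{div}F|_{X_\sigma}\le C|F|_{L^{s_0}L^{r_0}}\quad\text{if}\quad \frac1{s_0}+\frac1{r_0}=1,\quad 0\le\frac1{r_0}-\sigma<\frac12. \tag{2.4}$$

In particular $K_yv:=SN'(y)v$ satisfies $|K_yv|_{X_\sigma}\le C|y|_{X_\theta}|v|_{X_\sigma}$.

**PROPOSITION 2.1.** *Let $0\le\theta<\frac12$, $0<\sigma<\frac12$, and $y=y_1+y_2$ with $|y_1|_X+|y_2|_{X_\theta}\le L$. Then $I+K_y:X_\sigma\to X_\sigma$ and $A(y):W_0\to L^2(V^*)$ are isomorphisms. Their inverses are bounded in terms of $L,\theta,\sigma$.*

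*Proof.* Split $(0,T)$ into intervals on which the norms of $y_1$ and $y_2$ are small. Their number is bounded in terms of $L,\theta,\sigma$. With respect to this splitting $K_y$ is block lower triangular, with diagonal blocks of norm at most $\frac12$. This proves the first claim.

If $s,r$ are the exponents of $X_\theta$, the Gagliardo-Nirenberg and Young inequalities give, at almost every time,

$$|\langle N'(y)v,v\rangle|\le\tfrac\nu2|\nabla v|_{L^2}^2+C\big(|y_1|_{L^4}^4+|y_2|_{L^r}^s\big)|v|_{L^2}^2 .$$

Gronwall's lemma bounds $v$ in $L^\infty(H)\cap L^2(V)$ by $|A(y)v|_{L^2(V^*)}$. This bounds $y\otimes v$ in $L^2(Q)$, and hence $v$ in $W$. The method of continuity gives surjectivity. $\square$

**PROPOSITION 2.2.**

(i) *The operators $S:U\to X$ and $S\operatorname{div}:L^2L^4\to X$ are compact.*

(ii) *We have $|E_\tau^+h|_X+|E_\tau^-h|_P\le C|h|_{L^2}$, and both elements depend continuously on $\tau$. If $h_m\rightharpoonup0$ in $L^4(\Omega)^2$, then $E_\tau^+h_m\to0$ in $X$, uniformly in $\tau$.*

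*Proof.* Both operators in (i) are bounded into $W$, hence compact into $U$. By (2.3) and Young's convolution inequality they are bounded into $L^5(Q)^2$. Interpolation gives (i).

The first part of (ii) follows from the energy estimate and the continuity of translations. For $t>0$ the operator $E(t)$ maps $L^2$ boundedly into $V$, so $E(t)h_m\to0$ in $L^4$. Now use (2.3) and dominated convergence. $\square$

## 3. The QP-subproblem and the SQP-map

Since $J$ is quadratic and the state equation is affine in $u$, an SQP-step does not depend on the current control. We therefore regard the iterates as state-adjoint pairs $d=(y,p)$ in $\mathcal X=X\times P$. The quadratic subproblem (QP) at $d$ is

$$
\begin{aligned}
&\text{minimize}\quad J(\tilde y,\tilde u)+\tfrac12\langle M(p)(\tilde y-y),\tilde y-y\rangle\\
&\text{subject to}\quad A(y)\tilde y=N(y)+B\tilde u,\quad\tilde y(0)=y_0,\quad\tilde u\in U_{\rm ad}.
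\end{aligned}\tag{QP}
$$

With $G(y)=A(y)^{-1}B=(I+K_y)^{-1}SB$, its reduced Hessian is

$$\mathcal H(d)=\alpha I+G(y)^*(I+M(p))G(y).$$

Let $\mathcal C$ be the set of $d\in\mathcal X$ for which $\mathcal H(d)$ is coercive on $U$.

Let $\Pi(p)$ be the projection of $\alpha^{-1}B^*p$ onto $U_{\rm ad}$, and define

$$
\begin{aligned}
\mathcal T(y,p)&=\big(SN(y),\,S^*M(p)y\big),\\
\mathcal F(d)&=d+\mathcal T(d)-\big(E(\cdot)y_0+SB\Pi(p),\,S^*(z-y)\big),\\
\mathcal R(d,\tilde d)&=\mathcal F(\tilde d)-\mathcal T(\tilde d-d).
\end{aligned}
$$

The equation $\mathcal F(d)=0$ is the first order system of (1.1). Written out, $\mathcal R(d,\tilde d)=(w,\pi)$ reads

$$
\begin{aligned}
(I+K_y)\tilde y&=E(\cdot)y_0+SN(y)+SB\tilde u+w,\\
A(y)^*\tilde p&=z-\tilde y-M(p)(\tilde y-y)+A(0)^*\pi,\\
\tilde u&=\Pi(\tilde p).
\end{aligned}\tag{3.1}
$$

For $(w,\pi)=0$ this is the first order system of (QP).

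**PROPOSITION 3.1.** *Let $d=(y,p)\in\mathcal C$, with $y$ as in Proposition 2.1, $|p|_P\le L$ and $\mathcal H(d)\ge\kappa I$, $\kappa>0$. For $0<\sigma<\frac12$ the map $\mathcal R(d,\cdot)$ is a bijection of $X_\sigma\times P$. Its inverse is Lipschitz, with a constant depending on $d$ only through $L,\kappa,\theta$.*

*Proof.* By Proposition 2.1 and (2.1), the first two equations in (3.1) determine $(\tilde y,\tilde p)$ as an affine function of $(\tilde u,w,\pi)$ with uniformly bounded linear part. They give $\alpha\tilde u-B^*\tilde p=\mathcal H(d)\tilde u-c$, where $c\in U$ is an affine function of $(w,\pi)$ of the same kind. The third equation is equivalent to

$$\tilde u\in U_{\rm ad},\qquad(\mathcal H(d)\tilde u-c,\,v-\tilde u)_U\ge0\quad\text{for all }v\in U_{\rm ad}.$$

This inequality has a unique solution, which is $\kappa^{-1}$-Lipschitz in $c$. $\square$

For $d\in\mathcal C$ let $\Phi(d)$ be the zero of $\mathcal R(d,\cdot)$. By (3.1) its state lies in $W$ and has initial value $y_0$. The SQP-method of [11] is the iteration $d^{n+1}=\Phi(d^n)$, $u^{n+1}=\Pi(p^{n+1})$. The notation $d^0\in\Phi^{-n}(\mathcal O)$ includes the assertion $d^0,\dots,d^{n-1}\in\mathcal C$, so that all subproblems along the way are strongly convex.

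We call $d^*$ a *regular solution* if $\mathcal F(d^*)=0$ and $d^*\in\mathcal C$. Then $u^*=\Pi(p^*)$ is a strict local minimizer. In [11], coercivity is derived from the assumption that $J_y$ is small at the solution.

Below, $o(1)$ denotes a term tending to zero in the norm of $\mathcal X$ or of the relevant factor.

**DEFINITION 3.2.** *A sequence $\xi_m=(w_m,\pi_m)$ in $\mathcal X$ is a fluctuation if $w_m$ is bounded in $X_0$ or in $X$, $w_m\rightharpoonup0$ in $U$, $\pi_m$ is bounded in $P$, and $\pi_m\to0$ in $U$.*

A fluctuation may be unbounded in $\mathcal X$.

**LEMMA 3.3.** *Let $\xi_m$ be a fluctuation, $d\in\mathcal X$ and $d_m=d+\xi_m+o(1)$. Then*

$$\mathcal T(d_m)=\mathcal T(d)+\mathcal T(\xi_m)+o(1),\qquad \mathcal F(d_m)=\mathcal F(d)+\xi_m+\mathcal T(\xi_m)+o(1), \tag{3.2}$$

*and $\mathcal H(d_m)\to\mathcal H(d)$ in $\mathcal L(U)$. If $d\in\mathcal C$, then for large $m$ we have $d_m\in\mathcal C$ and, with $C$ independent of $m$,*

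$$|\Phi(d_m)-\tilde d|_{\mathcal X}\le C|\mathcal R(d_m,\tilde d)|_{\mathcal X}\quad\text{for all }\tilde d\in\mathcal X. \tag{3.3}$$

*Proof.* The linear maps which send $(v,q)\in\mathcal X$ to $K_{w_m}v\in X$, to $M(q)w_m\in W_0^*$ and to $M(\pi_m)v\in W_0^*$ are uniformly bounded. We claim that they tend to zero pointwise. It suffices to take $v,q\in\mathcal D$. Then $w_m\otimes v\rightharpoonup0$ in $L^2L^4$, and $M(q)w_m$ and $M(\pi_m)v$ tend to zero weakly in $U$. Compactness proves the claim, and the first relation in (3.2) follows. The second follows because $S^*w_m\to0$ and $\Pi$ is Lipschitz on $U$.

Next,

$$G(y_m)-G(y)=-(I+K_{y_m})^{-1}K_{y_m-y}\,G(y). \tag{3.4}$$

The inverses are uniformly bounded by Proposition 2.1, and $G(y):U\to X$ is compact. Hence $G(y_m)\to G(y)$ in $\mathcal L(U,X)$. Moreover $\nabla p_m\rightharpoonup\nabla p$ in $L^2(Q)$, and $\{G(y)h\otimes G(y)h:|h|_U\le1\}$ is relatively compact in $L^2(Q)$. Thus $\mathcal H(d_m)\to\mathcal H(d)$, and (3.3) follows from Proposition 3.1. $\square$

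The case $\xi_m=0$ shows that $\mathcal C$ is open and that $\mathcal H$ and $\Phi$ are continuous.

## 4. Convergence analysis of the SQP-iteration

In sections 4-6, $d^*$ is an arbitrary regular solution.

**THEOREM 4.1.** *Let $s,r\in(2,\infty]$ satisfy (1.2). There are $C>0$ and $n_0\in\mathbb N$ with the following property. If $d^0\in\mathcal X$ and*

$$\varepsilon:=|y^0-y^*|_{L^sL^r}+|p^0-p^*|_P\le\frac1{2C},$$

*then all iterates lie in $\mathcal C$, and*

$$|y^n-y^*|_W+|u^n-u^*|_U+|p^n-p^*|_P\le(C\varepsilon)^{2^n}\quad\text{for }n\ge n_0.$$

*For $s=r=4$ one can take $n_0=1$.*

*Proof.* Let $0<\theta<\frac12$ and $d=d^*+(w,\pi)\in\mathcal X$, with $|w|_{X_\theta}+|\pi|_P$ small. The identity (3.4) shows that $\mathcal H(d)$ is close to $\mathcal H(d^*)$, and so is uniformly coercive. We have $\mathcal R(d,d^*)=-\mathcal T(w,\pi)$. Proposition 3.1, (2.1) and (2.4) therefore give

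$$|\Phi(d)-d^*|_{X_\sigma\times P}\le C|w|_{X_\theta}\big(|w|_{X_\theta}+|\pi|_P\big) \tag{4.1}$$

whenever $0<\sigma<\frac12$ and $2\theta-\frac12<\sigma\le2\theta$.

By (1.2), the norm of $L^sL^r$ dominates that of some $X_{\theta_0}$ with $0<\theta_0<\frac12$. Define

$$\theta_{n+1}=\begin{cases}2\theta_n,&\theta_n<\frac18,\\[2pt] \frac14,&\frac18\le\theta_n<\frac38,\\[2pt] \frac32\theta_n-\frac14,&\theta_n\ge\frac38.\end{cases}$$

Consecutive indices are admissible in (4.1), and $\theta_n=\frac14$ after finitely many steps. Hence $\varepsilon_n=|d^n-d^*|_{X_{\theta_n}\times P}$ satisfies $\varepsilon_{n+1}\le C\varepsilon_n^2$ with a single constant, and $|u^{n+1}-u^*|_U\le C\varepsilon_n^2$. Once $\theta_n=\frac14$, the equation

$$A(y^n)(y^{n+1}-y^*)=N(y^n-y^*)+B(u^{n+1}-u^*)$$

gives $|y^{n+1}-y^*|_W\le C\varepsilon_n^2$. $\square$

## 5. Prescribing an iterate

We now state the main result. All Lebesgue exponents are at least one.

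**THEOREM 5.1.** *Let $n\ge2$, and let $Y$ be one of the spaces*

$$L^2L^r\ \ (r<2^n),\qquad L^sL^\infty\ \ (s<2),\qquad L^\infty L^r\ \ (r<2).$$

*For every nonempty open set $\mathcal O\subset\mathcal X$ and every $\varepsilon>0$ there are $w,\pi\in\mathcal D$ such that*

$$|w|_Y+|\pi|_W<\varepsilon\qquad\text{and}\qquad d^*+(w,\pi)\in\Phi^{-n}(\mathcal O).$$

**COROLLARY 5.2.** *Let $Y$ be $L^2L^r$ with $r<\infty$, $L^sL^\infty$ with $s<2$, or $L^\infty L^r$ with $r<2$. If $d^{**}$ is any regular solution, there are guesses $d^0$, with $d^0-d^*$ arbitrarily small in $Y\times W$, whose iterates stay in $\mathcal C$ and converge quadratically to $d^{**}$. If $B=I$, there are also guesses arbitrarily close to $d^*$ in this sense which lead to an indefinite reduced Hessian.*

*Proof.* For the first claim let $\mathcal O$ be the ball around $d^{**}$ given by Theorem 4.1 with $s=r=4$.

For the second, take $v\in\mathcal D$ with $N(v)\ne0$ in $L^2(V^*)$, and put $h=v_t-\nu\Delta v$. Then $(\mathcal H(0,p)h,h)_U=\alpha|h|_U^2+|v|_U^2+2\langle N(v),p\rangle$ is negative for suitable $p$. Let $\mathcal O$ be a small neighborhood of $(0,p)$. $\square$

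The proof of Theorem 5.1 builds the iterates in reverse order. The target is approximated by Stokes flows generated by finitely many impulses on a thin set. An impulse of size $L$ is produced in one SQP-step by waves of amplitude $O(\sqrt L)$. These waves are themselves generated by impulses of size $O(\sqrt L)$ on the same set. Each backward step thus takes a square root of the size and keeps the support thin.

### 5.1. The response to fluctuations

By Proposition 3.1, $\Theta=\mathcal R(d^*,\cdot)^{-1}$ is a Lipschitz homeomorphism of $\mathcal X$.

**LEMMA 5.3.** *For every fluctuation, $\Theta(\xi_m+o(1))=d^*+\xi_m+o(1)$. If in addition $\mathcal T(\xi_m)\to\xi$ in $\mathcal X$, then $\Phi(d^*+\xi_m+o(1))\to\Theta(\xi)$.*

*Proof.* By (3.2), $\mathcal R(d^*,d^*+\xi_m)=\xi_m+o(1)$. This is the first claim, since $\Theta$ is Lipschitz. For $\tilde d=\Theta(\xi)$, (3.2) gives

$$\mathcal R(d^*+\xi_m+o(1),\tilde d)=\mathcal R(d^*,\tilde d)-\mathcal T(\xi_m)+o(1)=o(1).$$

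Now apply (3.3). $\square$

Let $R$ be a symmetric matrix field and $h$ a vector field, both smooth and compactly supported in $\Omega$. For $0<\tau<T$ we call

$$\iota_\tau(R,h)=(E_\tau^+\operatorname{div}R,\ E_\tau^-h)\in\mathcal X$$

an *impulse*. For an open set $\omega\subset\Omega$ and $L>0$, let $\mathcal I(l,\omega,L)$ be the set of sums of $l$ impulses whose fields $R,h$ are compactly supported in $\omega$ and bounded pointwise by $L$.

Write $k^\perp=(-k_2,k_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. For a unit vector $k$ and $\varphi,\psi\in C_c^\infty(\Omega)$ define the solenoidal waves

$$v_\lambda=\lambda^{-1}\nabla^\perp\big(\varphi\sin(\lambda k\cdot x)\big),\qquad q_\lambda=\lambda^{-2}\nabla^\perp\big(\psi\cos(\lambda k\cdot x)\big).$$

For fields, $O(\cdot)$ refers to the maximum norm as $\lambda\to\infty$, with all other quantities fixed.

**LEMMA 5.4.** *Consider finitely many triples $(k_i,\varphi_i,\psi_i)$, with waves $v_{i,\lambda},q_{i,\lambda}$. Let $g_{i,\lambda},\tilde g_{i,\lambda}\in L^\infty(0,T)$ be bounded in $L^2(0,T)$. Assume that $g_{i,\lambda}^2$ and $g_{i,\lambda}\tilde g_{i,\lambda}$ converge weakly as measures on $[0,T]$ to $2\mu_i$. For $i\ne j$ assume that $\lambda g_{i,\lambda}g_{j,\lambda}$ and $g_{i,\lambda}\tilde g_{j,\lambda}$ tend to zero in $L^1(0,T)$. Then*

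$$\xi_\lambda=\sum_i(g_{i,\lambda}v_{i,\lambda},\ \tilde g_{i,\lambda}q_{i,\lambda})$$

*is a fluctuation, and $\mathcal T(\xi_\lambda)$ converges in $\mathcal X$ to*

$$\sum_i\int\iota_\tau\big(\varphi_i^2\,k_i^\perp\otimes k_i^\perp,\ \varphi_i\psi_i\,k_i\big)\,d\mu_i(\tau). \tag{5.1}$$

*Proof.* Omit the index $i$ and put $\Sigma=k\otimes k^\perp+k^\perp\otimes k$. We have $q_\lambda=O(\lambda^{-1})$, $\nabla q_\lambda=O(1)$ and

$$v_\lambda=\varphi\cos(\lambda k\cdot x)k^\perp+O(\lambda^{-1}),\qquad \nabla q_\lambda+\nabla q_\lambda^\top=-\psi\cos(\lambda k\cdot x)\Sigma+O(\lambda^{-1}).$$

So $\xi_\lambda$ is a fluctuation, with first component bounded in $X_0$.

Since $v_\lambda\cdot k=O(\lambda^{-1})$, the field $N(v_\lambda)=(v_\lambda\cdot\nabla)v_\lambda$ is $O(1)$. Its weak limit is $\frac12\operatorname{div}(\varphi^2k^\perp\otimes k^\perp)$. Further,

$$-(\nabla q_\lambda+\nabla q_\lambda^\top)v_\lambda=\tfrac12\varphi\psi\,k+\nabla\frac{\varphi\psi\sin(2\lambda k\cdot x)}{4\lambda}+O(\lambda^{-1}).$$

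By (2.2) and Proposition 2.2(ii), the terms of $\mathcal T(\xi_\lambda)$ with equal indices converge to (5.1). For $i\ne j$ the spatial factors are $O(\lambda)$ in the first component and $O(1)$ in the second. These terms tend to zero by assumption. $\square$

### 5.2. Impulses on thin sets

Fix unit vectors $k_1,k_2,k_3$ at mutual angles $2\pi/3$. The matrices $k_j^\perp\otimes k_j^\perp$ form a basis of the symmetric matrices, and their sum is $\frac32I$. Let $R,h$ be compactly supported in $\omega$ and bounded by $L$. Using fixed linear coefficient maps, write

$$R=\sum_jR^j\,k_j^\perp\otimes k_j^\perp,\qquad h=\sum_jh^jk_j,\qquad |R^j|,|h^j|\le c_0L. \tag{5.2}$$

Choose $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on the supports of $R$ and $h$. Put

$$\varphi_j=\chi\sqrt{2c_0L+R^j},\qquad\psi_j=\frac{h^j}{\sqrt{2c_0L+R^j}}. \tag{5.3}$$

These functions are smooth and bounded by $C\sqrt L$. We have $\sum_j\varphi_j^2k_j^\perp\otimes k_j^\perp=R+3c_0L\chi^2I$, and the divergence of the last term is a gradient. Hence

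$$\iota_\tau(R,h)=\sum_j\iota_\tau(\varphi_j^2\,k_j^\perp\otimes k_j^\perp,\ \varphi_j\psi_jk_j). \tag{5.4}$$

For $0<\delta<1$ let $\varrho$ be smooth, 1-periodic and supported in $(0,\delta)+\mathbb Z$, with $\int_0^1\varrho^2=1$ and $\varrho^2\le2/\delta$. Put $\varrho_m=\varrho(mk\cdot x)$. For $f_1,f_2\in C_c^\infty(\Omega)$ we claim that

$$\iota_\tau(\varrho_m^2f_1\,k^\perp\otimes k^\perp,\ \varrho_m^2f_2\,k)\to\iota_\tau(f_1\,k^\perp\otimes k^\perp,\ f_2\,k)\quad(m\to\infty), \tag{5.5}$$

uniformly in $\tau$. Indeed, the divergence of the first field is $\varrho_m^2(k^\perp\cdot\nabla f_1)k^\perp$, which is bounded and has the required weak limit. Since $\varrho^2-1$ has a periodic primitive, $(\varrho_m^2-1)f_2k$ differs from a gradient by a field bounded by $C/m$. Proposition 2.2(ii) proves the claim.

**LEMMA 5.5.** *Let $\mathcal U\subset\mathcal X$ be open and nonempty. There are $l$ and $L$ such that, for every $\delta\in(0,1)$, the set $\mathcal U$ meets $\mathcal I(l,\omega,L/\delta)$ for some open $\omega\subset\Omega$ with $|\omega|\le4\delta|\Omega|$.*

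*Proof.* Every element of $L^2(V^*)$ has the form $\Delta q=\operatorname{div}(\nabla q+\nabla q^\top)$ with $q\in P$. Hence the fields $S\operatorname{div}R$, with $R$ symmetric, smooth and compactly supported in $Q$, are dense in $W_0$ and so in $X$. Every $q\in\mathcal D$ equals $S^*(-q_t-\nu\Delta q)$. Riemann sums in (2.2) now show that $\mathcal U$ contains a finite sum of impulses.

Fix such a sum, and decompose its fields by (5.2). Multiply $R^j$ and $h^j$ by $\varrho^2(mk_j\cdot x)$. By (5.5) the new sum lies in $\mathcal U$ for large $m$. Its fields are supported in

$$\omega=\{x\in\Omega:\ mk_j\cdot x\in(0,\delta)+\mathbb Z\text{ for some }j\},$$

and $|\omega|\le4\delta|\Omega|$ for large $m$. $\square$

### 5.3. The backward step

**LEMMA 5.6.** *Let $\mathcal O\subset\mathcal X$ be open, and suppose that $\Theta(\mathcal I(l,\omega,L))$ meets $\mathcal O$.*

(i) *The set $\Theta(\mathcal I(6l,\omega,C_0\sqrt L))$ meets $\Phi^{-1}(\mathcal O)$, where $C_0$ depends only on $\nu$.*

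(ii) *For every $s<2$ and $\varepsilon>0$ there are $w,\pi\in\mathcal D$, supported in $(0,T)\times\omega$, such that $d^*+(w,\pi)\in\Phi^{-1}(\mathcal O)$ and*

$$|w|_{L^2L^\infty}\le Cl\sqrt L,\qquad|\pi|_W\le Cl\sqrt{L|\omega|},\qquad|w|_{L^sL^\infty}<\varepsilon .$$

*Here $C$ is independent of $\mathcal O,l,\omega,L,s,\varepsilon$.*

*If all fields $h$ in the given impulses vanish, the same can be arranged in* (i), *and $\pi=0$ in* (ii).

*Proof.* By (5.4), $\Theta^{-1}(\mathcal O)$ contains an element $\xi$ of the form (5.1) with $3l$ terms. Its measures are Dirac masses at times $\tau_i$, and its amplitudes $\varphi_i,\psi_i\in C_c^\infty(\omega)$ are bounded by $C\sqrt L$. As $\Theta^{-1}(\mathcal O)$ is open, we may make the $\tau_i$ distinct. We describe the construction for one term and omit its index.

(i) Put $\tau_\lambda=\tau+\lambda^{-2}$ and

$$g_\lambda=2\nu^{1/2}\lambda\,e^{-\nu\lambda^2(t-\tau)}\mathbf 1_{t>\tau},\qquad \tilde g_\lambda=\nu^{-1/2}\lambda\,e^{\nu\lambda^2(t-\tau)}\mathbf 1_{t<\tau_\lambda}.$$

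Both are bounded in $L^2(0,T)$. The functions $g_\lambda^2$ and $g_\lambda\tilde g_\lambda$ converge to twice the Dirac mass at $\tau$. The mixed products in Lemma 5.4 are exponentially small, since the $\tau_i$ are distinct. That lemma yields a fluctuation $\xi_\lambda$ with $\mathcal T(\xi_\lambda)\to\xi$.

We show that $\xi_\lambda$ is a sum of impulses up to $o(1)$. For $t>\tau$,

$$(\partial_t-\nu\Delta)(g_\lambda v_\lambda)=g_\lambda\nabla^\perp f_\lambda,\qquad f_\lambda=-\nu\lambda^{-1}(\Delta+\lambda^2)\big(\varphi\sin(\lambda k\cdot x)\big)=O(1).$$

The right hand side is the divergence of a matrix field whose norm in $L^{4/3}L^4$ is at most $C|g_\lambda|_{L^{4/3}}\le C\lambda^{-1/2}$. Duhamel's formula and (2.4) give $g_\lambda v_\lambda=E_\tau^+(2\nu^{1/2}\lambda v_\lambda)+o(1)$.

Put $R_\lambda=2\nu^{1/2}\varphi\sin(\lambda k\cdot x)\Sigma$. Then

$$2\nu^{1/2}\lambda v_\lambda-\operatorname{div}R_\lambda=2\nu^{1/2}\sin(\lambda k\cdot x)\big(\nabla^\perp\varphi-\Sigma\nabla\varphi\big)\rightharpoonup0\quad\text{in }L^4(\Omega)^2.$$

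Proposition 2.2(ii) therefore gives

$$g_\lambda v_\lambda=E_\tau^+\operatorname{div}R_\lambda+o(1)\quad\text{in }X. \tag{5.6}$$

For $t<\tau_\lambda$ we have $(-\partial_t-\nu\Delta)(\tilde g_\lambda q_\lambda)=-\nu\tilde g_\lambda(\Delta+\lambda^2)q_\lambda$. This tends to zero in $L^1L^2$, because $(\Delta+\lambda^2)q_\lambda=O(1)$ and $|\tilde g_\lambda|_{L^1}\le C\lambda^{-1}$. Hence

$$\tilde g_\lambda q_\lambda=E_{\tau_\lambda}^-h_\lambda+o(1)\quad\text{in }P,\qquad h_\lambda=\nu^{-1/2}e^\nu\lambda q_\lambda .$$

For large $\lambda$ the fields $R_\lambda,h_\lambda$ are bounded by $C_0\sqrt L$. Thus $\xi_\lambda=\xi'_\lambda+o(1)$ with $\xi'_\lambda\in\mathcal I(6l,\omega,C_0\sqrt L)$. Lemma 5.3 gives $\Theta(\xi'_\lambda)=d^*+\xi_\lambda+o(1)$, and then $\Phi(\Theta(\xi'_\lambda))\to\Theta(\xi)\in\mathcal O$.

(ii) Fix $\beta\in C_c^\infty(\mathbb R)$ with $\int\beta^2=2$, and use $g_\lambda=\tilde g_\lambda=\lambda\beta(\lambda^2(t-\tau))$. By Lemmas 5.3 and 5.4, $d^*+\xi_\lambda\in\Phi^{-1}(\mathcal O)$ for large $\lambda$. The asserted bounds for $(w,\pi)=\xi_\lambda$ follow from

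$$|g_\lambda|_{L^s}=\lambda^{1-2/s}|\beta|_{L^s},\qquad |g_\lambda'|_{L^2}=C\lambda^2,\qquad |v_\lambda|_{L^\infty}\le|\varphi|_{L^\infty}+O(\lambda^{-1}),$$

$$|q_\lambda|_V\le C|\psi|_{L^2}+O(\lambda^{-1}),\qquad|q_\lambda|_{V^*}\le C\lambda^{-2}|\psi|_{L^2}. \tag{5.7}$$

The last assertion holds because $h=0$ gives $\psi_j=0$ in (5.3). $\square$

*Proof of Theorem 5.1.* Apply Lemma 5.5 to $\Theta^{-1}(\mathcal O)$. Then apply Lemma 5.6(i) $n-1$ times and Lemma 5.6(ii) once. Before the last step the number of impulses is independent of $\delta$, and their size is at most $C\delta^{-2^{1-n}}$. We obtain $d^*+(w,\pi)\in\Phi^{-n}(\mathcal O)$ with

$$|w|_{L^2L^r}\le|\omega|^{1/r}|w|_{L^2L^\infty}\le C\delta^{1/r-2^{-n}},\qquad|\pi|_W\le C\delta^{1/2-2^{-n}},$$

where $C$ does not depend on $\delta$. For $s<2$ the norm $|w|_{L^sL^\infty}$ is as small as we wish. Letting $\delta\to0$ settles the first two families of spaces.

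Now let $Y=L^\infty L^r$ with $r<2$. By the part already proved, the open set $\mathcal O'=\Phi^{-(n-1)}(\mathcal O)$ is nonempty. Choose a sum of impulses in $\Theta^{-1}(\mathcal O')$ and write it in the form (5.1). By enlarging $L$ in (5.3) we make $\sum_i|\psi_i|_{L^\infty}$ as small as we wish.

We make two changes without leaving $\Theta^{-1}(\mathcal O')$. First, replace the Dirac masses by probability measures $\frac12g_i^2\,dt$, where the $g_i\in C_c^\infty(0,T)$ have disjoint supports. Second, using (5.5), multiply $\varphi_i$ and $\psi_i$ by $\varrho(mk_i\cdot x)$ with $m$ large.

Lemmas 5.3 and 5.4, with $g_{i,\lambda}=\tilde g_{i,\lambda}=g_i$, give $d^*+(w_\lambda,\pi_\lambda)\in\Phi^{-1}(\mathcal O')$ for large $\lambda$. By the properties of $\varrho$ and (5.7),

$$\limsup_{\lambda\to\infty}|w_\lambda|_{L^\infty L^r}\le C'\delta^{1/r-1/2},\qquad\limsup_{\lambda\to\infty}|\pi_\lambda|_W\le C\sum_i|\psi_i|_{L^\infty}.$$

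Here the $\psi_i$ are the amplitudes before multiplication, $C'$ is independent of $\delta$, and $C$ depends only on $\Omega$. Both bounds can be made arbitrarily small. $\square$

## 6. Sharpness of the convergence theorem

Since $W$ embeds into $X$, the next result shows that Theorem 4.1 fails for every pair of exponents outside (1.2), whatever $C$ and $n_0$ are chosen.

**THEOREM 6.1.** *Suppose that $s,r\in[1,\infty]$ violate (1.2). For all $n\ge1$ and $\varepsilon,\Lambda>0$ there is $w\in\mathcal D$ with $|w|_{L^sL^r}<\varepsilon$ such that the iterates starting at $(y^*+w,p^*)$ satisfy $d^0,\dots,d^{n-1}\in\mathcal C$ and $|y^n-y^*|_X>\Lambda$.*

After a translation, $\Omega$ contains a disc $D$ centered at the origin. Let

$$\mathcal D_0=\{\nabla^\perp\Delta\chi:\ \chi\in C_c^\infty((0,T)\times D)\}.$$

For $\phi\in\mathcal D_0$, extended by zero, and $0<\delta\le1$ set

$$\phi^\delta(t,x)=\delta^{-1}\phi\big(T-\delta^{-2}(T-t),\ \delta^{-1}x\big).$$

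Then $\phi^\delta\in\mathcal D_0$ vanishes for $t<T-\delta^2T$, and $|\phi^\delta|_{L^sL^r}=\delta^{2/s+2/r-1}|\phi|_{L^sL^r}$.

**LEMMA 6.2.** *For every $\phi\in\mathcal D_0$ there are uniformly bounded $w_\lambda\in\mathcal D_0$ such that $w_\lambda\rightharpoonup0$ in $U$ and $\sup_{0<\delta\le1}|SN(w_\lambda^\delta)-\phi^\delta|_X\to0$ as $\lambda\to\infty$.*

*Proof.* We have $\phi_t-\nu\Delta\phi=\Delta v=\operatorname{div}R$, where $v\in\mathcal D$ is supported in $(0,T)\times D$ and $R=\nabla v+\nabla v^\top$. Define $\varphi_j(t,x)$ by (5.3), with a cutoff in space and time. As in [6], we superpose waves of equal wave number:

$$\Psi_\lambda=-\sqrt2\,\lambda^{-3}\Delta\sum_j\varphi_j\sin(\lambda k_j\cdot x),\qquad w_\lambda=\nabla^\perp\Psi_\lambda .$$

Then $w_\lambda=\sqrt2\sum_j\varphi_j\cos(\lambda k_j\cdot x)k_j^\perp+O(\lambda^{-1})$ and $(\Delta+\lambda^2)\Psi_\lambda=O(1)$. Consequently

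$$N(w_\lambda)-\tfrac12\nabla\big(|w_\lambda|^2+\lambda^2\Psi_\lambda^2\big)=-\big((\Delta+\lambda^2)\Psi_\lambda\big)\nabla\Psi_\lambda=O(1).$$

For each $t$ the left hand side converges weakly to $\operatorname{div}R$ plus the gradient of a smooth compactly supported function. So, up to a gradient, $N(w_\lambda)-(\phi_t-\nu\Delta\phi)$ is bounded, has fixed compact support, and tends weakly to zero for each $t$. It therefore tends to zero in $L^2(0,T;H^{-1}(\mathbb R^2))$. Write it as $\operatorname{div}F_\lambda+h_\lambda$ with $F_\lambda,h_\lambda\to0$ in $L^2((0,T)\times\mathbb R^2)$.

The rescaling of the equation preserves the $L^2L^2$-norm of $F_\lambda$ and the $L^1L^2$-norm of $h_\lambda$. The claim follows from (2.2), (2.4) and Proposition 2.2(ii). $\square$

*Proof of Theorem 6.1.* First let $(s,r)=(2,\infty)$, and put $\mathcal O=\{d:|y-y^*|_X>\Lambda\}$. Given $L>0$, choose $\varphi\ne0$ so small that $R_\lambda$ in (5.6) is bounded by $L$. By Lemma 5.3,

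$$\Theta(\iota_\tau(R_\lambda,0))=d^*+(g_\lambda v_\lambda,0)+o(1),$$

and $|g_\lambda v_\lambda|_X\ge c\lambda^{1/2}$ with $c>0$ for large $\lambda$. Thus $\Theta(\mathcal I(1,\Omega,L))$ meets $\mathcal O$. Using Lemma 5.6 $n$ times, we obtain $d^*+(w,0)\in\Phi^{-n}(\mathcal O)$ with $|w|_{L^2L^\infty}\le C_nL^{2^{-n}}$. Now let $L\to0$.

In the remaining cases either $1/s+1/r>\frac12$ or $(s,r)=(\infty,2)$. Put $\mathcal T_0(w)=SN(w)$ and $\Phi_0(w)=(I+K_w)^{-1}\mathcal T_0(w)$. For every $n$ there is $\phi\in\mathcal D_0$ with $\inf_\delta|\mathcal T_0^n(\phi^\delta)|_X>0$. This is clear for $n=0$. The induction step follows from Lemma 6.2, since $\mathcal T_0^n$ is uniformly continuous on bounded subsets of $X$.

As $\Phi_0(w)=\mathcal T_0(w)+O(|w|_X^3)$ for small $w$, we have

$$\Phi_0^n(\gamma\phi^\delta)=\gamma^{2^n}\big(\mathcal T_0^n(\phi^\delta)+O(\gamma)\big)\quad\text{in }X\text{ as }\gamma\to0,$$

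uniformly in $\delta$. Fix $\gamma>0$ so small that $\gamma|\phi|_{L^\infty L^2}<\varepsilon$ and $c:=\inf_\delta|\Phi_0^n(\gamma\phi^\delta)|_X>0$.

The pairs $\xi^j_\delta=(\Phi_0^j(\gamma\phi^\delta),0)$, $0\le j\le n$, are bounded in $\mathcal X$ and vanish for $t<T-\delta^2T$. They and their differences are thus fluctuations as $\delta\to0$. The definition of $\Phi_0$ means that

$$\xi_\delta^{j+1}+\mathcal T(\xi_\delta^{j+1})-\mathcal T(\xi_\delta^{j+1}-\xi_\delta^j)=0 .$$

Let $d^0,\dots,d^n$ be any SQP-iterates with $d^0,\dots,d^{n-1}\in\mathcal C$. By (3.2) and the last identity,

$$\mathcal R\big(d^j+\xi_\delta^j+o(1),\ d^{j+1}+\xi_\delta^{j+1}\big)=\mathcal R(d^j,d^{j+1})+o(1)=o(1).$$

Lemma 3.3 and induction show that $\Phi^n(d^0+\xi^0_\delta)$ is defined for small $\delta$ and equals $d^n+\xi_\delta^n+o(1)$. The support of $\xi^n_\delta$ shrinks to $\{t=T\}$. Hence, for small $\delta$, adding $\gamma\phi^\delta$ to the guess increases $|y^n-y^*|_X^4$ by at least $c^4/2$.

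Start from the constant sequence $d^*$ and repeat this step until $|y^n-y^*|_X>\Lambda$. The total perturbation is a finite sum $w=\sum_i\gamma\phi^{\delta_i}$. Choose the $\delta_i$ successively so small that the summands have disjoint supports in time. Then $|w|_{L^\infty L^2}<\varepsilon$. If $1/s+1/r>\frac12$, small $\delta_i$ also give $|w|_{L^sL^r}<\varepsilon$. $\square$

## 7. An example

We finally show that the first conclusion of Corollary 5.2 occurs with $d^{**}\ne d^*$, even when $J_y$ vanishes at $d^*$. Let $y_0=0$, $z=0$, $b=-a=|Q|^{-1/2}(2,2)^\top$ and

$$Bu=(u,\zeta)_U\,f,\qquad\zeta=|Q|^{-1/2}(1,0)^\top .$$

Then $d^*=0$ is a regular solution, and $u^*=0$ is the unique global minimizer, with cost zero.

**THEOREM 7.1.** *For every $\Omega$, $T$ and $\nu$ there are $f\in C_c^\infty(Q)^2$ and $\alpha>0$ for which this problem has a regular solution $d^{**}$ with positive cost. Consequently, for each $Y$ in Corollary 5.2, the SQP-method converges to $d^{**}$ from smooth guesses which are arbitrarily close to the global solution in $Y\times W$.*

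*Proof.* Take $0\ne\phi=\nabla^\perp\Delta\chi\in\mathcal D_0$ with $\chi$ radial in $x$. Then $N(\phi)$ is a gradient. Let $w_\lambda$ be given by Lemma 6.2. Replacing $(\phi,w_\lambda)$ by $(\Lambda^2\phi,\Lambda w_\lambda)$ with $\Lambda$ large, we may assume $|w_\lambda|_U\le\frac18|\phi|_U$.

Put $f=\partial_tw_\lambda-\nu\Delta w_\lambda+N(w_\lambda)$. For $c\in\mathbb R$ let $y_c\in W_0$ be the unique Navier-Stokes solution with force $cf$, so that $y_c+SN(y_c)=cSf$. In particular $y_1=w_\lambda$. The field $\tilde y_c=cw_\lambda+(c-c^2)\phi$ satisfies

$$\tilde y_c+SN(\tilde y_c)-cSf=(c-c^2)\big(\phi-SN(w_\lambda)+cK_{w_\lambda}\phi\big)=o(1).$$

By Proposition 2.1 the operators $(I+K_{\tilde y_c})^{-1}$ are bounded on $X$ uniformly in $\lambda$. The contraction principle gives a solution $\tilde y_c+o(1)$ in $X$. It lies in $W_0$ by the equation, and so equals $y_c$. Hence

$$\liminf_{\lambda\to\infty}|y_{1/2}|_U\ge\tfrac3{16}|\phi|_U,\qquad\liminf_{\lambda\to\infty}|y_2|_U\ge\tfrac74|\phi|_U .$$

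Fix $\lambda$ so large that the smooth function $j(c)=\frac12|y_c|_U^2$ satisfies $j(1)<\min\{j(\frac12),j(2)\}$.

For small $\alpha>0$, the function $j(c)+\frac\alpha2c^2$ attains its minimum over $[\frac12,2]$ at an interior point $c_*$. By Sard's theorem we may take $\alpha$ to be a regular value of $-j'(c)/c$ on $(\frac12,2)$. Then $j''(c_*)+\alpha\ne0$, and minimality gives $j''(c_*)+\alpha>0$.

The admissible control $u^{**}=c_*\zeta$ is a critical point of the reduced functional $j((u,\zeta)_U)+\frac\alpha2|u|_U^2$. Let $d^{**}$ consist of its state and adjoint. The Hessian of the reduced functional at $u^{**}$ is $\mathcal H(d^{**})$. It equals $j''(c_*)+\alpha$ on the span of $\zeta$ and $\alpha$ on the orthogonal complement. Thus $d^{**}$ is a regular solution with positive cost, and Corollary 5.2 applies. $\square$

**REMARK 7.2.** For exponents which violate (1.2) but are not covered by Theorem 5.1, such as $s=r=3$, we have proved only that convergence is not uniform on any ball. Whether a wrong limit can occur there remains open. Sections 4-6 include the case $B=I$, whereas Theorem 7.1 uses a control operator of rank one.
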